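# Linearization in Total Variation of Non-sparse Logistic Regression Models with Low Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logistic regression with a fixed full-rank design, bounded linear predictors and no sparsity. Suppose that the largest leverage is at most $c/\log^2 n$, which allows $p$ of order $n/\log^2 n$. We construct a randomized polynomial-time map from the binary responses to a Gaussian linear model with the same coefficient vector. Its total variation error is at most $n^{-A}$, and it keeps a fraction $1-\epsilon$ of the Fisher information. Here $A$ and $\epsilon$ are arbitrary, and $c$ depends on them and on the bound for the predictors. A second map regenerates the binary responses from a Gaussian observation with $1+\epsilon$ times their information. For some designs with leverage of order $1/\log n$, no such linearization exists.

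## 1 Introduction

Logistic regression is routinely fitted with many covariates, whose coefficients need not be sparse. In the Gaussian linear model this causes no difficulty while $p<n$, because least squares is exactly normal for every design. A natural strategy is therefore to turn the logistic model into a linear one.

Ma et al. (2021) and Guo et al. (2021) did so by a Taylor expansion around a Lasso estimator, using sparsity to control the remainder. Zhu and Bradic (2018) and Bradic et al. (2022) developed tests for non-sparse linear models. Shi and Zhang (2022) proposed to combine the two ideas, by linearizing a non-sparse logistic model and applying a linear-model test to the result. Their pseudo-response, however, contains the Taylor remainder, which depends on the unknown coefficients and need not be small without sparsity. This raises the question of whether an *observable* pseudo-response can follow a linear model with no remainder.

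Other work without sparsity treats particular statistics. Portnoy (1988) studied the role of the condition $p^2/n\to0$ for maximum likelihood. Lin et al. (2024) obtained normality of jackknifed scalar functionals for $p$ up to about $n^{2/3}$. Chang and Kuchibhotla (2026) reached $p\log^2n=o(n)$ for linear projection parameters and precision matrix functionals. Sur and Candès (2019) and Chen et al. (2024) allowed $p\asymp n$ under Gaussian or related assumptions on the design.

Transforming a whole experiment is the subject of Le Cam (1964). Hansen and Torgersen (1974) showed that Gaussian linear models with known variance are ordered by their information matrices. Grama and Nussbaum (1998) proved Gaussian equivalence for nonparametric generalized linear models of smoothness above $1/2$, and Carter (2002) treated multinomial models. Both results concern effective dimensions below $\sqrt n$. Brennan et al. (2018) and Lou et al. (2024) gave efficient reductions for certain two-point and location models.

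In this paper we answer the question for every design of sufficiently low leverage. Under Assumption 3.1, logistic regression can simulate any Gaussian shift model with slightly less Fisher information, and can be simulated by any with slightly more. Both statements hold in total variation for the entire vector of observations, so they transfer all tests, confidence sets and selection procedures at once. To our knowledge, no such comparison was available for general designs with $p\gg\sqrt n$. The results require $p<n$ and do not cover the regime $p\gg n$ of Shi and Zhang. Theorem 3 shows that a linearization valid for all designs is already impossible when $p$ is a large multiple of $n/\log n$.

The construction uses no bias expansion. It starts from artificial Gaussian vectors with the wrong mean and lets them interact with the responses through moves that preserve the correct law, whatever the parameter is. The basic move conditions on the sufficient statistic that Stefanski and Carroll (1987) used for measurement error. It is related to the noisy conditioning of Barber and Janson (2022) and to the Gaussian fixed point walk of Liu et al. (2022). The order of the moves imitates zone refining (Pfann, 1952). The main technical step is an entropy contraction whose constant is nearly sharp.

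Section 2 describes the procedure. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Supplement.

## 2 Linearization procedure

### 2.1 Notations

We write $|v|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $t_+=\max(t,0)$. The letter $G$ denotes a fresh standard Gaussian vector, and $C$ denotes an absolute constant that may change from line to line. Running time counts real arithmetic operations, evaluations of elementary functions, and random draws.

### 2.2 Model and hypothesis

The design $X\in\mathbb R^{n\times p}$ is fixed, has rank $p$, and has rows $x_i^T$. The responses are independent, with
$$y_i\sim\mathrm{Bernoulli}(\mu_i),\qquad \mu_i=f(\eta_i),\qquad \eta_i=x_i^T\beta,\qquad f(u)=\frac{e^u}{1+e^u}. \tag{2.1}$$
Put
$$w_i=\dot f(\eta_i),\qquad \mathcal I(\beta)=\sum_iw_ix_ix_i^T,\qquad h=\max_i x_i^T(X^TX)^{-1}x_i .$$
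Thus $\mathcal I(\beta)$ is the Fisher information and $h\ge p/n$ is the largest leverage. We often use
$$\dot f(u+t)\le e^{|t|}\dot f(u). \tag{2.2}$$
The single parameter hypothesis is $H_0:\beta_1=\beta_1^0$.

Fix $A\ge1$, and set $b=2A+8$ and $N=\lceil n^{2b+8}\rceil$.

### 2.3 Moves and gates

Suppose that $\eta_i=o_i+a_i^T\vartheta$, where $o_i$ and $a_i$ are known and $|a_i^T\vartheta|\le r$ for a known $r$. Let $\kappa_i=|a_i|^2$ and $\kappa=\max_i\kappa_i$.

A *register* is a random vector in $\mathbb R^p$. Under the *ideal law* $Q$, the registers are $N(\vartheta,I)$, the responses follow (2.1), and all are independent. We use three moves, none of which involves $\vartheta$.

* **Swap** of $(R,y_i)$. Put $S=R+a_iy_i$ and $s_i=o_i+a_i^TS-\kappa_i/2$. Redraw $y_i\sim\mathrm{Bernoulli}(f(s_i))$, then set $R=S-a_iy_i$.
* **Remix** of $(R',R)$. Replace the two registers by $(R'+R)/2\pm G/\sqrt2$.
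* **Push** of $R$ along $a\in\{a_i,-a_i\}$. Replace $R$ by $R-\kappa^{-1}\psi(a^TR)\,a$, where
$$\psi(t)=\frac\sigma2\log\bigl(1+e^{(t-3r)/\sigma}\bigr),\qquad \sigma=8\kappa/r .$$

Under $Q$, the density of $(R,y_i)$ is proportional to $\exp(\vartheta^TS+o_iy_i-|S-a_iy_i|^2/2)$. A swap therefore redraws $y_i$ from its ideal conditional law given $S$, and preserves $Q$ exactly. So does a remix. A push has almost no effect under $Q$, but returns stray registers to the region $|a_i^TR|\le3r$.

Let $E$ be a set of rows. The **one-register gate** on $(R,y_E)$ performs a number of steps drawn uniformly from $\{0,\dots,N-1\}$. Each step picks $i\in E$ uniformly and applies the swap or one of the two pushes, each with probability $1/3$. The **two-register gate** on $(R',R,y_E)$ does the same, and also remixes $(R',R)$ at the start and after every step.

### 2.4 Sweeps

The procedure $\mathcal L(\beta^\circ,r,J,\epsilon)$ takes a center $\beta^\circ$, a radius $r$, a positive definite matrix $J$ and an accuracy $\epsilon\le1/10$. Set
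$$m=\lceil b\epsilon^{-2}\log n\rceil,\qquad \ell=\lfloor 2(1-4\epsilon)m/\epsilon\rfloor, \tag{2.3}$$
$$K=\frac{2(1+\epsilon)(1+4r)^3}{\epsilon(1-\epsilon)},\qquad K'=\frac K{1-\epsilon},\qquad \lambda=\frac{mK'}{\ell}.$$
Then $1\le\lambda\le(1+C\epsilon)(1+4r)^3$. Take
$$o_i=x_i^T\beta^\circ,\qquad a_i=\sqrt{mK'}\,J^{-1/2}x_i,\qquad \vartheta=J^{1/2}(\beta-\beta^\circ)/\sqrt{mK'}.$$

1. Assign the available rows independently and uniformly to batches $E_1,\dots,E_m$.
2. Draw registers $R_1,\dots,R_{\ell+m}$ independently from $N(0,I)$.
3. For $k=1,\dots,m$, perform sweep $k$: apply the two-register gate to $(R_j,R_{j+1},y_{E_k})$ for $j=1,\dots,\ell+m-k$, in this order.
4. Output $\beta^\circ+\sqrt{mK'}\,J^{-1/2}\,\ell^{-1}\sum_{j\le\ell}R_j$.

Each sweep carries the initial error toward the last registers, which are discarded.

### 2.5 Pseudo-response and test statistic

Let $\epsilon'$ be a small absolute multiple of the target loss $\epsilon$. Put each row in $\mathcal D_1$ with probability $\epsilon'$, independently, and in $\mathcal D_2$ otherwise. Compute
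$$\hat\beta=\mathcal L\bigl(0,\,B,\,\tfrac12\epsilon'\omega X^TX,\,\tfrac1{10}\bigr)\ \text{ on }\mathcal D_1,\qquad 
\tilde\beta=\mathcal L\bigl(\hat\beta,\,\epsilon',\,(1-2\epsilon')e^{-\epsilon'}\mathcal I(\hat\beta),\,\epsilon'\bigr)\ \text{ on }\mathcal D_2,$$
where $B$ and $\omega$ are given in Assumption 3.1. With $\lambda$ from the second call, define
$$\hat w_i=\lambda^{-1}(1-2\epsilon')e^{-\epsilon'}\dot f(x_i^T\hat\beta),\qquad X_{new}=\mathrm{diag}(\hat w_i^{1/2})X,\qquad \hat J=X_{new}^TX_{new},$$
$$Y_{new}=X_{new}\tilde\beta+(I-X_{new}\hat J^{-1}X_{new}^T)G.$$
Then $\tilde\beta$ is the least squares estimator for the new data. The test statistic is
$$T_n=(\tilde\beta_1-\beta_1^0)\big/\sqrt{(\hat J^{-1})_{11}}.$$

## 3 Theoretical results

### 3.1 From the logistic model to the linear model

**Assumption 3.1.** The known numbers $\epsilon\in(0,1)$, $B\in[1,\log n]$ and $\omega\in(0,1/4]$ satisfy the following.

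(i) $\beta$ belongs to $\Theta=\{\beta:\ \max_i|x_i^T\beta|\le B,\ \ \mathcal I(\beta)\succeq\omega X^TX\}$.

(ii) $h\le c\,(\epsilon\omega/B)^5/\log^2n$, where $c>0$ is a small constant depending only on $A$.

There is no sparsity condition and no distributional condition on the design. The second requirement in (i) follows from the first if $\omega=\dot f(B)$. The numbers $\epsilon$, $B$ and $\omega$ may depend on $n$.

**Theorem 1.** *The procedure of Section 2.5 runs in time polynomial in $n$ under Assumption 3.1, and has the following property. For each $\beta\in\Theta$, the probability space can be enlarged to carry a vector $e\sim N(0,I_n)$, independent of $X_{new}$, such that with probability at least $1-n^{-A}$,*
$$Y_{new}=X_{new}\beta+e\qquad\text{and}\qquad(1-\epsilon)w_i\le\hat w_i\le w_i\ \text{ for all }i. \tag{3.1}$$

Equation (3.1) has no remainder. Any probability statement valid in the Gaussian linear model therefore holds for $(X_{new},Y_{new})$ up to $n^{-A}$. This includes simultaneous statements and statements about hypotheses selected from these data.

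**Corollary 1.** *Under Assumption 3.1, the law of $\hat J^{1/2}(\tilde\beta-\beta)$ is within $n^{-A}$ of $N(0,I_p)$ in total variation. Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Under $H_0$,*
$$\bigl|P(|T_n|>z_{\alpha/2})-\alpha\bigr|\le n^{-A}\quad\text{for all }\alpha\in(0,1).$$
*With probability at least $1-n^{-A}$, the associated confidence interval has length at most $2z_{\alpha/2}\{(\mathcal I(\beta)^{-1})_{11}/(1-\epsilon)\}^{1/2}$.*

### 3.2 From the linear model to the logistic model

**Theorem 2.** *Let Assumption 3.1 hold and let $J$ be positive definite. There is a randomized polynomial-time map, not depending on $\beta$, from $Z\sim N(\beta,J^{-1})$ to $\{0,1\}^n$ with the following property. For every $\beta\in\Theta$ with $J\succeq(1+\epsilon)\mathcal I(\beta)$, its output is within $n^{-A}$ of the law (2.1) in total variation.*

Together, the two theorems compare all decision problems with bounded loss. They also give an approximate logistic counterpart of the Hansen–Torgersen theorem.

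**Corollary 2.** *Let Assumption 3.1 hold.*

*(i) Let $\Theta_0\subset\Theta$, and let $J_\pm$ be positive definite with $J_-\preceq(1-\epsilon)\mathcal I(\beta)$ and $(1+\epsilon)\mathcal I(\beta)\preceq J_+$ on $\Theta_0$. For any loss with values in $[0,1]$, let $\mathcal R$ and $\mathcal R(J)$ be the minimax risks over $\Theta_0$ of randomized rules based on (2.1) and on $N(\beta,J^{-1})$. Then*
$$\mathcal R(J_+)-n^{-A}\le\mathcal R\le\mathcal R(J_-)+n^{-A}.$$

*(ii) Let $X'$ be another $n\times p$ design satisfying the assumption, with parameter set $\Theta'$ and information $\mathcal I'$. A single randomized map turns responses for $X$ into responses for $X'$, with total variation error at most $2n^{-A}$, at every $\beta\in\Theta\cap\Theta'$ with $(1+\epsilon)\mathcal I'(\beta)\preceq(1-\epsilon)\mathcal I(\beta)$.*

### 3.3 Necessity of the conditions

The information inequalities are asymptotically necessary. Let $d^T\mathcal I(\beta)d=1$ and $h/\omega\to0$. Then $\max_i|x_i^Td|\to0$, and by Lindeberg's theorem the log likelihood ratio between $\beta$ and $\beta+d$ has the limits $N(\mp1/2,1)$. Randomization cannot increase the total variation distance between two laws. Hence simulating $N(\cdot,J^{-1})$ with vanishing error at both points forces $d^TJd\le1+o(1)$. The reverse simulation forces $d^TJd\ge1-o(1)$.

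The leverage condition is necessary up to one logarithmic factor.

**Theorem 3.** *Let $X$ be the one-way design with $p$ groups of size $k$, so that $n=kp$ and $h=1/k$. Suppose that $k+1\le(\log p)/20$ and $J\succeq p^{-1/2}I$. For every randomized map of the responses, there is $\beta\in[0,2]^p$ at which its output has total variation distance at least $1/2-8p^{-1/10}$ from $N(\beta,J^{-1})$.*

Thus, at leverage of order $1/\log n$, linearization can fail even if almost all of the information is given up.

## 4 Examples

*Balanced fixed designs.* Suppose that $h\le Cp/n$ and that the linear predictors are bounded by a constant. If $p\log^2n=o(n)$, Assumption 3.1 holds with some $\epsilon\to0$. Both conversions then lose a vanishing fraction of the information.

*Gaussian designs.* Let the rows be independent $N(0,\Sigma)$ vectors, with $\Sigma$ nonsingular and $\beta^T\Sigma\beta$ bounded. Suppose that $p\log^5n=o(n)$. By standard concentration bounds, with probability tending to one, $h=O((p+\log n)/n)$ and condition (i) holds with $B=O(\sqrt{\log n})$ and constant $\omega$. Theorems 1 and 2 then apply conditionally on $X$, without knowledge of $\Sigma$.

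## 5 Conclusion

Under Assumption 3.1, Fisher information alone decides which Gaussian shift models a logistic regression can simulate and which can simulate it, up to factors $1\pm\epsilon$. Two limitations remain. The leverage threshold is located only between the orders $1/\log^2n$ and $1/\log n$. Also, the number of steps in a gate was chosen for ease of proof and is too large for practical use.

# Supplement

Since $h\ge1/n$, Assumption 3.1 gives $\epsilon^{-5}\log^2n\le cn$. In particular, we may assume that $n$ exceeds any constant depending on $A$.

For a collection $U$ of registers and responses, let $D(U)$ be the Kullback–Leibler divergence of its law from its law under $Q$. Put $D(U\mid V)=D(U,V)-D(V)$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws, and $\|\cdot\|$ for the $L^2$ norm. Besides the chain rule, convexity, Pinsker's inequality and the variational formula for divergence, we use four standard facts.

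* **(F1)** (Gross, 1975.) If $\zeta$ has a smooth positive density $g$ with respect to $N(0,I)$, its divergence from $N(0,I)$ is at most $\frac12\mathbb E|\nabla\log g(\zeta)|^2$.
* **(F2)** (Talagrand, 1996.) A vector $\chi$ with divergence $D$ from $N(0,I)$ can be coupled with $\chi^\circ\sim N(0,I)$ so that $\mathbb E|\chi-\chi^\circ|^2\le2D$.
* **(F3)** (Tensorization; Ledoux, 2001, Chapter 5.) $D(y_E)\le\sum_{i\in E}D(y_i\mid y_{E\setminus i})$.
* **(F4)** (Tropp, 2012.) Let $W$ be a sum of independent $p\times p$ matrices lying between $0$ and $LI$, and let $0<t\le1$. If $\mathbb EW\succeq uI$, then $W\succeq(1-t)uI$ except with probability $pe^{-t^2u/(3L)}$. If $\mathbb EW\preceq uI$, then $W\preceq(1+t)uI$ with the same exceptional probability.

## A Proof of Theorem 1

In Lemmas 1, 2 and 5 we assume that
$$|a_i^T\vartheta|\le r\le\log n,\qquad \kappa\le\min\{1/8,\ c_br^2/\log n\}, \tag{A.1}$$
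where $c_b>0$ is small and depends only on $b$. We write $D_0<\infty$ for the divergence of the input of a gate, and $\bar D$ for that of its output. A quantity is *negligible* if it is at most $Cn^{-b-1}(D_0+1)$ in absolute value.

Let $\nu_i^*$ be the conditional probability that $y_i=1$, given $R+a_iy_i$ and all variables other than $(R,y_i)$. Define
$$d_i=\mathbb E\,\mathrm{kl}(\nu_i^*,f(s_i)),\qquad e_i=(|a_i^TR|-3r)_+,\qquad \Pi=\sum_{i\in E}(d_i+\|e_i\|^2).$$

**Lemma 1.** *For either gate, $\bar D\le D_0+n^{-b-1}$, and the output satisfies $\Pi\le3n(D_0+1)/N$.*

*Proof.* By the chain rule, a swap lowers the divergence by exactly $d_i$. A remix cannot raise it.

Consider a push, and put $t=a^TR$ and $t_0=a^T\vartheta$. We have $0<\psi'\le\min(1/2,\psi/\sigma)$, because $f(x)\le\log(1+e^x)$. The push is thus a diffeomorphism with Jacobian $1-\psi'(t)\kappa_i/\kappa\ge1/2$. By a change of variables, the increase in divergence is the expected increase of $|R-\vartheta|^2/2$ minus the expected log Jacobian. This is at most $\mathbb E\Gamma(t)$, where
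$$\Gamma(t)=\frac{\psi(t)^2-2\psi(t)(t-t_0)}{2\kappa}+\frac{2\psi(t)}\sigma .$$

By (A.1), $\sigma\le r$. If $t\ge2r$, then $t-t_0\ge r$ and $(t-3r)_+/2\le\psi(t)\le t-t_0$. Hence
$$\Gamma(t)\le-\frac{\psi(t)(t-t_0)}{4\kappa}\le-(t-3r)_+^2 .$$
If $t<2r$, put $x=(3r-t)/\sigma\ge r^2/(8\kappa)$. Then $\psi(t)\le\sigma e^{-x}/2$, $|t-t_0|\le5\sigma x$ and $\sigma^2\le8\kappa$. Hence
$$\Gamma(t)\le(20x+2)e^{-x}\le\iota_0:=Ce^{-r^2/(16\kappa)}.$$
For $c_b$ small, $N\iota_0\le n^{-b-1}$.

Let $P_t$ be the law after $t$ steps. Convexity of divergence gives
$$D(P_{t+1})\le D(P_t)+\iota_0-\Pi(P_t)/(3n).$$
Therefore $D(P_t)\le D_0+N\iota_0$ and $\sum_{t<N}\Pi(P_t)\le3n(D_0+1)$. The output law is $N^{-1}\sum_{t<N}P_t$. Both $D$ and $\Pi$ are convex in the law, since $d_i$ is the divergence between a law and its image under the swap. The lemma follows. ∎

The next lemma is the key step. The first register receives only about a fraction $1/K$ of the divergence, whatever the input law is.

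**Lemma 2.** *Let $\epsilon\le1/10$ and $K\ge1$. Suppose that*
$$KI\preceq\sum_{i\in E}w_ia_ia_i^T\preceq K_+I,\qquad \kappa^2K_+\le\epsilon^2 .$$
*Then the output $(R',R,y_E)$ of the two-register gate satisfies*
$$D(R')\le\rho\bar D+\text{negligible},\qquad \rho=\frac{(1+\epsilon)(1+4r)^3}{(1-\epsilon)K}.$$

*Proof.* **Step 1: reduction to conditional means.** Put $\zeta=R'-\vartheta$, $\chi=R-\vartheta$, $z_i=a_i^T\chi$ and $\bar z_i=\mathbb E(z_i\mid\zeta)$.

The last move is a remix, so the density of $(\zeta,\chi)$ with respect to its ideal law has the form $F(\zeta+\chi)$. The density of $\zeta$ is then $g(\zeta)=\mathbb E_GF(\zeta+G)$, and $\nabla g(\zeta)=\mathbb E_G[GF(\zeta+G)]$. Thus $\nabla\log g(\zeta)=\mathbb E(\chi\mid\zeta)$, and (F1) gives
$$D(R')\le\frac1{2K}\sum_iw_i\mathbb E\bar z_i^2 .$$

Let $\delta=4r$, and let $[\cdot]$ denote truncation to $[-\delta,\delta]$. Put $\xi_i=[\bar z_i]$ and $V=\sum_iw_i\mathbb E\xi_i^2$. Since $|z_i|\le\delta+e_i$, we have $|\bar z_i-\xi_i|\le\mathbb E(e_i\mid\zeta)$. By Lemma 1,
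$$(1+\delta)^2(\sqrt{n\Pi}+\Pi)\ \text{ is negligible.} \tag{A.2}$$
It follows that
$$D(R')\le V/(2K)+\text{negligible}. \tag{A.3}$$

**Step 2: a moment identity.** Let $\varphi(u)=u/(1-e^{-u})$. This function is positive and increasing, and
$$\varphi(0)=1,\qquad\varphi(u)-\varphi(-u)=u,\qquad \varphi(u)=e^u\varphi(-u).$$
In particular $0<\varphi'<1$. The expansion $\varphi(u)=1+u/2+\sum_{k\ge1}2u^2/(u^2+4\pi^2k^2)$ gives $|\varphi''|\le1$.

Put $u_i=s_i-\eta_i=z_i+\kappa_i(y_i-\frac12)$ and
$$\Psi_i=y_i(1-\mu_i)\varphi(-u_i)-(1-y_i)\mu_i\varphi(u_i).$$
We write $\Psi_i$ in two ways. First,
$$\Psi_i=M_i\,(y_i-f(s_i)),\qquad M_i=(1-\mu_i)\varphi(-u_i)+\mu_i\varphi(u_i)\le2+\delta+e_i .$$
Here $M_i$ is a function of $R+a_iy_i$, and $\xi_i$ is a function of $R'$. Conditioning and Pinsker's inequality give
$$|\mathbb E\xi_i\Psi_i|\le\delta(2+\delta+\|e_i\|)\sqrt{d_i}.$$
By (A.2), the sum of these terms is negligible.

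Second, $\Psi_i$ is affine in $y_i$ for fixed $z_i$:
$$\Psi_i=(y_i-\mu_i)\Lambda_i(z_i)-w_iz_i+w_iq_i(z_i), \tag{A.4}$$
where
$$\Lambda_i(z)=(1-\mu_i)\varphi(-z-\tfrac{\kappa_i}2)+\mu_i\varphi(z-\tfrac{\kappa_i}2),\qquad q_i(z)=\varphi(z+\tfrac{\kappa_i}2)-\varphi(z-\tfrac{\kappa_i}2)-\tfrac{\kappa_i}2 .$$
The function $\Lambda_i$ is $1$-Lipschitz, with $0<\Lambda_i(z)\le1+|z|$. The function $q_i$ is $\kappa$-Lipschitz. Since $\mathbb E_Q\Psi_i=0$, (A.4) shows that $\mathbb Eq_i(a_i^TG)=0$.

Multiply (A.4) by $\xi_i$, take expectations and sum. We have $\xi_i\bar z_i\ge\xi_i^2$ and $|\Lambda_i(z_i)-\Lambda_i([z_i])|\le e_i$. Hence
$$V\le\sum_i\mathbb E\,\xi_i\Lambda_i([z_i])(y_i-\mu_i)+\sum_iw_i\mathbb E\,\xi_iq_i(z_i)+\text{negligible}. \tag{A.5}$$

**Step 3: bounding the two sums.** By (2.2), $\log\mathbb E_Qe^{t(y_i-\mu_i)}\le w_it^2e^{|t|}/2$. Apply the variational formula conditionally on the registers. For bounded functions $g_i$ of the registers, it gives
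$$\sum_i\mathbb Eg_i(y_i-\mu_i)\le\bar D+\tfrac12\sum_iw_i\mathbb Eg_i^2e^{|g_i|}.$$
Take $g_i=(1+\delta)^{-3}\xi_i\Lambda_i([z_i])$. Then $|g_i|\le\delta/(1+\delta)^2\le\log(1+\delta)$. The first sum in (A.5) is therefore at most $(1+\delta)^3\bar D+V/2$.

For the second sum, apply (F2) conditionally on $\zeta$. This gives $\chi^\circ\sim N(0,I)$, independent of $\zeta$, with $\mathbb E|\chi-\chi^\circ|^2\le2\bar D$. Since $\mathbb E\,\xi_iq_i(a_i^T\chi^\circ)=0$, the second sum is at most
$$\kappa\sum_iw_i\mathbb E|\xi_i|\,|a_i^T(\chi-\chi^\circ)|\le\kappa\sqrt{2K_+\bar DV}\le\epsilon(V/2+\bar D).$$

Thus $(1-\epsilon)V/2\le(1+\epsilon)(1+\delta)^3\bar D+\text{negligible}$. Combine this with (A.3). ∎

**Lemma 3.** *Let $\epsilon\le1/10$ and $\rho=\epsilon/2$, and let $m,\ell$ be as in (2.3). Let $H,\iota\ge0$. Suppose that $H_0^k=0$, that $H_j^0\le H$, and that for $j,k\ge1$ in the range considered,*
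$$H_j^k\le(1-\rho)H_{j-1}^k+\rho H_{j'}^{k-1}+\iota\quad\text{for some }j'\in\{j,j+1\}. \tag{A.6}$$
*Then $H_\ell^m\le Hn^{-b}+(\ell+2m)\iota$.*

*Proof.* Put $t=\epsilon^2/2$ and $x=\epsilon(1-2\epsilon)$. We have $e^x\le1+\epsilon-\epsilon^2$, so
$$(1-\rho)e^{-t}+\rho e^x\le1+\epsilon^3/4+\epsilon^4/8-\epsilon^3/2\le1 .$$
Induction on $k$, and then on $j$, gives
$$H_j^k\le He^{t(j+k)-xk}+(j+2k)\iota .$$
Finally, $t(\ell+m)-xm\le-\epsilon^2m\le-b\log n$. ∎

**Lemma 4.** *Apply $\mathcal L(\beta^\circ,r,J,\epsilon)$, with $\epsilon\le r\le\log n$, to a set of rows whose Fisher information is $\mathcal I_*$. Suppose that, on these rows,*
$$|x_i^T(\beta-\beta^\circ)|\le r,\qquad J\preceq\mathcal I_*\preceq\gamma J,\qquad x_i^TJ^{-1}x_i\le\frac{c'\epsilon^5}{\gamma(1+r)^5\log^2n},$$
*where $c'>0$ is small and depends only on $A$. Then the output is within $n^{-A-1}$ of $N(\beta,\lambda J^{-1})$ in total variation.*

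*Proof.* Since $\sum_iw_ix_i^TJ^{-1}x_i\ge1$, the last hypothesis gives $\epsilon^{-5}\log^2n\le c'n$. Hence $\ell+m\le n$. The hypotheses also give $|\vartheta|^2\le n$ and
$$\kappa\le\frac{Cbc'\epsilon^2}{\gamma(1+r)^2\log n}.$$
So (A.1) holds, and $\kappa^2K_+\le\epsilon^2$ with $K_+=2\gamma K'$. By (F4), all batches satisfy the matrix condition of Lemma 2, except with probability $n^{-A-2}$. Fix such batches. The choice of $K$ gives $\rho=\epsilon/2$.

Let $H_j^k=D(R_1,\dots,R_j)$ after sweep $k$, for $j\le\ell+m-k$. Initially $H_j^0=j|\vartheta|^2/2\le n^2$. The bounds of Lemmas 1 and 2 are affine in $D_0$, so they also hold conditionally on variables that a gate does not touch. There are at most $n^2$ gates, so all divergences stay below $2n^2$.

At the start of sweep $k$, the responses $y_{E_k}$ have their ideal law and are independent of the registers. The first $j-1$ gates of this sweep act within $(R_1,\dots,R_{j+1},y_{E_k})$. Just before gate $j$, this collection therefore has divergence at most $H_{j+1}^{k-1}+n^{-b}$.

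The registers $R_1,\dots,R_{j-1}$ do not change again during the sweep. By the chain rule, the input of gate $j$ has conditional divergence at most
$$H_{j+1}^{k-1}+n^{-b}-H_{j-1}^k$$
given these registers. Lemmas 1 and 2 now give
$$H_j^k-H_{j-1}^k\le\rho\,(H_{j+1}^{k-1}-H_{j-1}^k)+n^{2-b}.$$

This is (A.6), so Lemma 3 yields $H_\ell^m\le3n^{3-b}$. By Pinsker's inequality, $(R_1,\dots,R_\ell)$ is within $n^{-A-2}$ of its ideal law. Under that law, the output is exactly $N(\beta,\lambda J^{-1})$. ∎

**Proof of Theorem 1.** Let $\mathcal I_1$ and $\mathcal I_2$ be the Fisher information matrices of $\mathcal D_1$ and $\mathcal D_2$ at $\beta$. Apply (F4) after normalizing by $\mathcal I(\beta)^{-1/2}$, so that the summands have norm at most $h/\omega$. Except with probability $n^{-A-1}$,
$$\tfrac12\epsilon'\mathcal I(\beta)\preceq\mathcal I_1\preceq2\epsilon'\mathcal I(\beta).$$
Fix such a split.

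For the first call, $J_1=\frac12\epsilon'\omega X^TX$ satisfies $J_1\preceq\mathcal I_1\preceq J_1/\omega$ and $x_i^TJ_1^{-1}x_i\le2h/(\epsilon'\omega)$. Lemma 4 applies with $r=B$ and $\gamma=1/\omega$. Under the approximating Gaussian law, each $x_i^T(\hat\beta-\beta)$ is centered, with variance at most $CB^3h/(\epsilon'\omega)\le Cc\,\epsilon^4/\log^2n$. Hence
$$\max_i|x_i^T(\hat\beta-\beta)|\le\epsilon' \tag{A.7}$$
except with probability $2n^{-A-1}$.

Condition on the split and the first call, and assume (A.7). The responses in $\mathcal D_2$ still follow (2.1). By (2.2), the matrix $J_2=(1-2\epsilon')e^{-\epsilon'}\mathcal I(\hat\beta)$ satisfies
$$J_2\preceq\mathcal I_2\preceq\mathcal I(\beta)\preceq2J_2,\qquad x_i^TJ_2^{-1}x_i\le2h/\omega .$$
Lemma 4 applies with $r=\epsilon'$ and $\gamma=2$. So $\tilde\beta$ is conditionally within $n^{-A-1}$ of $N(\beta,\hat J^{-1})$, where $\hat J=J_2/\lambda$. Consequently $Y_{new}-X_{new}\beta$ is conditionally within $n^{-A-1}$ of $N(0,I_n)$.

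A maximal coupling, conditional on the split and the first call, produces $e$. Since $1\le\lambda\le1+C\epsilon'$, (2.2) and (A.7) give $(1-C\epsilon')w_i\le\hat w_i\le w_i$. Take $\epsilon'=\epsilon/C$ with $C\ge10$. The exceptional probabilities sum to at most $4n^{-A-1}\le n^{-A}$.

Each call uses at most $n^2$ gates of at most $N$ steps, so the running time is polynomial. ∎

## B Proof of Theorem 2

We exchange the roles of registers and responses. The registers now have the correct law, and artificial responses are to be corrected.

**Lemma 5.** *Suppose that $r=\epsilon\in[1/n,1/10]$, that $w_i\ge1/(4n)$ for all $i$, and that $\sum_{i\in E}w_ia_ia_i^T\preceq KI$. Then the output of the one-register gate satisfies*
$$D(y_E)\le(1+C_0\epsilon)K\bar D+\text{negligible},$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $\chi=R-\vartheta$ and $u_i=a_i^T\chi+\kappa_i(y_i-\frac12)$. Write $\mathbb E_i$ for expectation given $y_{E\setminus i}$. Let $F_i(u)=f(\eta_i+[u])$, where truncation is now to $[-5\epsilon,5\epsilon]$. By (2.2), $F_i$ is Lipschitz with constant $w_ie^{5\epsilon}$. Define
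$$\nu_i=\mathbb E_iy_i,\qquad\nu_i'=\mathbb E_iF_i(u_i).$$
Since $|f(s_i)-F_i(u_i)|\le e_i$, Pinsker's inequality gives $\|\nu_i-\nu_i'\|\le\sqrt{d_i}+\|e_i\|$. Hence
$$\sum_i\|\nu_i-\nu_i'\|^2\le2\Pi. \tag{B.1}$$

The logit of $\nu_i'$ is within $5\epsilon$ of $\eta_i$. We use the identity
$$\mathrm{kl}(\nu_i,\mu_i)=\mathrm{kl}(\nu_i',\mu_i)+\mathrm{kl}(\nu_i,\nu_i')+(\nu_i-\nu_i')(\operatorname{logit}\nu_i'-\eta_i).$$
Bound the first term by Taylor's formula and the second by the chi-square divergence. This gives
$$\mathrm{kl}(\nu_i,\mu_i)\le\frac{e^{5\epsilon}(\nu_i'-\mu_i)^2}{2w_i}+Cn|\nu_i-\nu_i'|. \tag{B.2}$$

By (F2), applied conditionally on $y_E$, there is $\chi^\circ\sim N(0,I)$, independent of $y_E$, with $\mathbb E|\chi-\chi^\circ|^2\le2\bar D$. Let $u_i^\circ=a_i^T\chi^\circ+\kappa_i(y_i-\frac12)$. Changing $y_i$ changes $F_i(u_i^\circ)$ by at most $\kappa$, so
$$|\mathbb E_iF_i(u_i^\circ)-\mathbb E_QF_i(u_i)|\le\kappa|\nu_i-\mu_i|.$$
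Since $\mathbb E_Qf(s_i)=\mu_i$, a Gaussian tail bound gives $|\mathbb E_QF_i(u_i)-\mu_i|\le2e^{-8\epsilon^2/\kappa}\le1/N$. Therefore
$$(1-\kappa)|\nu_i'-\mu_i|\le w_ie^{5\epsilon}\,\mathbb E_i|a_i^T(\chi-\chi^\circ)|+|\nu_i-\nu_i'|+1/N .$$

Insert this in (B.2), using $\kappa\le\epsilon$ and $(s+t)^2\le(1+\epsilon)s^2+2t^2/\epsilon$. Sum over $i$ and apply (F3) and (B.1):
$$D(y_E)\le\frac{1+C_0\epsilon}2\sum_iw_i\mathbb E\{a_i^T(\chi-\chi^\circ)\}^2+C\bigl(n\sqrt{n\Pi}+n^2\Pi+n^3/N^2\bigr).$$
The first term is at most $(1+C_0\epsilon)K\bar D$. The second is negligible by Lemma 1. ∎

**Proof of Theorem 2.** After rescaling $\epsilon$, we may assume that $J\succeq(1+C_1\epsilon)\mathcal I(\beta)$ and $\epsilon\le1/C_1$, for a large absolute constant $C_1\ge10$. Using the same $G$ in both expressions, put
$$\beta^\circ=Z+\sqrt{\tfrac{1-\epsilon}\epsilon}\,J^{-1/2}G,\qquad Z'=Z-\sqrt{\tfrac\epsilon{1-\epsilon}}\,J^{-1/2}G .$$
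These are independent Gaussian vectors with mean $\beta$ and precisions $\epsilon J$ and $J'=(1-\epsilon)J$. Each $x_i^T\beta^\circ$ has variance at most $h/(\epsilon\omega)$. Hence $\max_i|x_i^T(\beta^\circ-\beta)|\le\epsilon$, except with probability $n^{-A-1}$. Condition on such a $\beta^\circ$.

Take $m,\ell$ from (2.3), and set
$$r=\epsilon,\qquad o_i=x_i^T\beta^\circ,\qquad a_i=\sqrt m\,J'^{-1/2}x_i,\qquad\vartheta=J'^{1/2}(\beta-\beta^\circ)/\sqrt m .$$
Let $G_1,\dots,G_m$ be fresh standard Gaussian vectors with average $\bar G$. The registers
$$R_k=J'^{1/2}(Z'-\beta^\circ)/\sqrt m+G_k-\bar G,\qquad k=1,\dots,m,$$
are independent $N(\vartheta,I)$.

Assign the rows independently and uniformly to batches $E_1,\dots,E_\ell$, and start from $y=0$. In sweep $k$, apply the one-register gate to $(R_k,y_{E_j})$ for $j=1,\dots,\ell$, skipping empty batches. Output $y$ after $m$ sweeps.

Assumption 3.1 gives $\ell+m\le n$, $w_i\ge1/(4n)$ and $\kappa\le2mh/\omega\le Cbc\,\epsilon^3/\log n$. In particular (A.1) holds. Put
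$$K=\frac{(1+\epsilon)m}{(1-\epsilon)(1+C_1\epsilon)\ell}.$$
Then $K\ge\epsilon/4$, and $(1+C_0\epsilon)K\le\epsilon/2$ if $C_1$ is large enough. By (F4), every batch satisfies the matrix condition of Lemma 5, except with probability $n^{-A-1}$. Fix such batches.

Let $H_j^k=D(y_{E_1},\dots,y_{E_j})$ after sweep $k$. Initially $H_j^0\le n(B+1)\le n^2$. At the start of sweep $k$, the register $R_k$ has its ideal law and is independent of $y$. As in Lemma 4, the input of gate $j$ has conditional divergence at most $H_j^{k-1}+n^{-b}-H_{j-1}^k$, given the preceding batches.

Lemmas 1 and 5 yield (A.6) with $j'=j$ and $\iota=n^{2-b}$. Lemma 3 gives $H_\ell^m\le3n^{3-b}$, and Pinsker's inequality completes the proof. ∎

## C Proofs of the corollaries and of Theorem 3

**Proof of Corollary 1.** On the event (3.1), $\hat J^{1/2}(\tilde\beta-\beta)=\hat J^{-1/2}X_{new}^Te$ and $\hat J\succeq(1-\epsilon)\mathcal I(\beta)$. The vector $\hat J^{-1/2}X_{new}^Te$ is $N(0,I_p)$ and independent of $X_{new}$. All claims follow. ∎

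**Proof of Corollary 2.** For (i), add $N(0,J_-^{-1}-\hat J^{-1})$ noise to $\tilde\beta$ whenever $\hat J\succeq J_-$. By Theorem 1, the result is within $n^{-A}$ of $N(\beta,J_-^{-1})$. Applying any rule for the Gaussian model to it gives the upper bound. Theorem 2 gives the lower bound in the same way.

For (ii), condition on $\hat J$ and apply Theorem 2 for the design $X'$, with $Z=\tilde\beta$ and $J=\hat J$. ∎

**Proof of Theorem 3.** We use the standard method of two priors with matching moments. Let $q=k+1$ and $t_l=2/3+l/(12q)$ for $l=0,\dots,q$. Let $\pi_0$ and $\pi_1$ put mass $2^{1-q}\binom ql$ on $\operatorname{logit}t_l\in[0,2]$, for even and odd $l$ respectively.

A difference of order $q$ annihilates polynomials of degree at most $k$. Hence the responses have the same marginal law whether the coordinates of $\beta$ are drawn independently from $\pi_0$ or from $\pi_1$.

On $[2/3,3/4]$, the $q$th derivative of the logit function is at least $(q-1)!\,3^q/2$. The means of $\pi_0$ and $\pi_1$ therefore differ by at least
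$$2^{1-q}(12q)^{-q}\,\frac{(q-1)!\,3^q}2\ge\frac{(8e)^{-q}}q\ge e^{-4q}\ge p^{-1/5}.$$

Under either prior, the average of the coordinates of $Z\sim N(\beta,J^{-1})$ has variance at most $2p^{-1/2}$. By Chebyshev's inequality, the two marginal laws of $Z$ are at total variation distance at least $1-16p^{-1/10}$. The output of any randomized map of the responses has the same law under both priors. The triangle inequality completes the proof. ∎
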